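# INSIDE THE SHARP BOUNDS: ATTAINABLE PERMUTATION MEANS FOR A REPORTED POOLED AUC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reference value for a pooled AUC is its mean ν under permutation of the labels within strata. Recent work computes the smallest and largest ν compatible with a reported AUC when the scores are withheld, and leaves open which values in between occur. We show that, for every design, each point of that interval is within $1/(n_+n_-)$ of an attainable value, where $n_+$ and $n_-$ are the class sizes.

Our main theorem is exact. Suppose that the strata have between 2 and $m$ items, that their shares of positives are not all equal, that at least $2m$ of them contain both labels, and that there are at least a large constant times $m^5$ items. Exclude a margin of $O(m^3)/(n_+n_-)$ at each end of the interval, and AUCs that close to 0 or 1. The attainable values are then precisely the terms of an explicit arithmetic progression, whose step is halved if ties are allowed. For equal-sized strata the margin is $O(m)/(n_+n_-)$. Both orders are optimal at the ends of the interval.

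When every share of positives that occurs is repeated in sufficiently many strata, we also determine the margins, for all but a number of AUC values bounded in terms of $m$. With unrestricted stratum sizes, exact membership is NP-complete.

## 1 INTRODUCTION

Someone auditing a published AUC often has the benchmark's labels and strata but none of the scores. The level against which the figure should be read, its conditional permutation mean ν, depends on those missing scores. Theorem 1 of Anonymous (2026) gives the least and greatest values that ν can take. This lets the auditor reject any value outside an interval. It does not let the auditor accept a value inside, and that paper gives a five-item design whose interval contains 0.5 although no score attains 0.5.

Such holes persist in large evaluations. Take many problems of three kinds, with one answer correct out of four, two out of five, and two out of three. Over strict rankings ν moves in steps of $1/(60n_+n_-)$. Every pair placed against the minimising order adds 9, 16 or 25 steps. The value 119 steps above the minimum is therefore never reached, however many problems there are.

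This raises two questions. **Q1.** How far can a value inside the bounds be from an attainable one? **Q2.** Which values are attained exactly?

**Contributions.**

(i) For every design we bound the gaps between attainable values, with the best constant (Theorem 1).

(ii) For non-degenerate designs with one sufficiently large group of like items, we show that a divisibility test decides membership outside explicit margins (Theorem 2). In rank-sum units the margin is $O(m^3)$ for strata of at most $m$ items and $O(m)$ for strata of exactly $m$ items, whatever the number of strata. Neither order can be lowered at the ends of the interval (Proposition 1).

(iii) When all groups of like items are large, we give the whole identified set in closed form, except at AUCs near a breakpoint of the bounds (Theorem 3).

(iv) We prove that membership for general designs is NP-complete at each fixed rational AUC in $(0,1)$ (Theorem 4).

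## 2 RELATED WORK

**Identification without the scores.** Chaibub Neto et al. (2019) use restricted permutations of the labels to assess confounding in an AUC. The closest work is Anonymous (2026), which poses the identification problem for ν and proves that its Lagrangian bounds are attained, with or without ties. Its Appendix B identifies the vertices of the relevant sections of the permutohedron, an observation we reuse for Theorem 1. Xu & Tan (2026) bound an AUC from binned data, and Cieślak & Łubiński (2026) bound per-bin AUCs from their aggregate. We know of no earlier description of the attainable values of ν between its extremes.

**Sums over permutations.** Carpenter et al. (2026) and Pohoata (2026) show that $\sum_i a_ib_{\pi(i)}$ takes $\Omega(n^3)$ values when both real vectors have distinct entries. These results count the values without locating them. Hoory & Kotlar (2026) study partitions of $\{1,\dots,n\}$ into parts with prescribed sizes and equal sums. The natural linear conditions are not sufficient there, though a strengthened form suffices for a fixed number of linearly growing parts. In Theorem 2 the number of parts is unrestricted, and parts may be single items.

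**Sumsets and rational subset sums.** Theorems 2 and 3 are modelled on the structure theorems for iterated sumsets (Nathanson, 1972; Khovanskii, 1992; Granville & Shakan, 2020; Granville & Walker, 2020). There the summands are chosen independently, whereas here each rank is used once. Lemma 1 uses the coefficient rounding of Babai (1986). The encoding by prime denominators in Theorem 4 follows Wojtczak (2018).

## 3 PROBLEM SETUP: TWO RANK SUMS, A POLYGON AND A LATTICE

There are $n$ items with labels $y_i\in\{0,1\}$, of which $n_+>0$ are positive and $n_->0$ negative. The *rate* $w_i$ is the share of positives in the stratum of item $i$. A rate or stratum is *mixed* if this share lies strictly between 0 and 1. A *cell* is a non-empty set consisting of all items with a given label and a given rate. Thus a mixed rate has two cells, and a cell may span many strata.

A score induces a vector $R$ of midranks, increasing with the score. Put $S=y^\top R$ and $T=w^\top R$. A label permuted within its stratum has mean $w_i$, so

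$$A_{\rm pooled}=\frac{S-n_+(n_++1)/2}{n_+n_-},\qquad \nu=\frac{T-n_+(n_++1)/2}{n_+n_-}.\tag{1}$$

We work with $S$ and $T$. Distances convert to AUC units on division by $n_+n_-$.

| symbol | meaning |
|---|---|
| $\eta$ | $1$ if rankings must be strict, $\frac12$ if ties are allowed |
| $\mathcal T_\eta(S)$ | the identified set: all $T$ attained together with $S$ |
| $r_1<\dots<r_J$ | the distinct rates; we assume $J\ge2$, since otherwise $\nu=\frac12$ |
| $\Delta$ | $r_J-r_1$, which is at most 1 |
| $g$ | the largest rational of which every $r_i-r_j$ is an integer multiple |
| $K$, $s$ | the number of cells; the number with fewer than 8 items |

Every midrank vector lies in the permutohedron (Ziegler, 1995), the convex hull of the strict rankings:

$$\Pi=\tfrac{n+1}2\mathbf 1+\sum_{i<j}\left[-\tfrac12,\tfrac12\right](e_i-e_j).\tag{2}$$

Its image under $R\mapsto(S,T)$ is a polygon

$$Z=\{(S,T):S_{\min}\le S\le S_{\max},\ L(S)\le T\le U(S)\}.$$

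By (2), the slopes of $L$ and $U$ are differences of rates, so both functions are 1-Lipschitz. In this notation, Anonymous (2026) proves that $L(S)$ and $U(S)$ belong to $\mathcal T_\eta(S)$ for each $S\in\eta\mathbb Z\cap[S_{\min},S_{\max}]$.

Let $\kappa_{ij}$ be $1$, $\frac12$ or $0$ according as item $i$ is above, tied with or below item $j$. Since $R_i=1+\sum_{j\ne i}\kappa_{ij}$, every $\xi\in\mathbb R^n$ satisfies

$$\xi^\top R-\min_{R'\in\Pi}\xi^\top R'=\sum_{\xi_i>\xi_j}(\xi_i-\xi_j)\,\kappa_{ij}.\tag{3}$$

Write $T_{\min}$ and $T_{\max}$ for the extremes of $T$ over all rankings. Taking $\xi=w$ shows that every attained pair is *admissible*, meaning that

$$S\in\eta\mathbb Z,\qquad T\in T_{\min}+\eta g\mathbb Z.$$

As $L(S)$ is attained, the second condition is equivalent to $T-L(S)\in\eta g\mathbb Z$.

## 4 IDENTIFICATION RESULTS

We answer Q1 for all designs and then turn to Q2.

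**Every design.** One can pass from the lower bound to the upper bound through rankings of the same AUC, moving at most four items at a time.

**Theorem 1 (resolution).** For every design and every $S\in\eta\mathbb Z\cap[S_{\min},S_{\max}]$, the set $\mathcal T_\eta(S)$ contains $L(S)$ and $U(S)$, and its consecutive elements differ by at most $2\Delta$. Hence every value between the sharp bounds on ν is within $\Delta/(n_+n_-)$ of an attained value. For strict rankings the constant 2 is best possible for every $n\ge3$.

*Proof.* Consider the section $\Pi\cap\{y^\top R=S\}$. An edge of Π exchanges two adjacent ranks, so it changes $y^\top R$ by $0$ or $\pm1$. The vertices of the section are therefore strict rankings if $S$ is an integer. Otherwise they are midpoints of edges, that is, rankings with one tied pair.

Join a vertex minimising $T$ to a vertex maximising it by a path of edges of the section. Each such edge lies in a face of Π of dimension at most two. That face permutes one adjacent pair, two disjoint adjacent pairs, or three consecutive items. In each case $T$ varies over the face by at most $2\Delta$.

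For sharpness, take one stratum with a positive and a negative, and another with $n-2$ negatives. Then $\Delta=\frac12$ and $\mathcal T_1(S)=\{(S+k)/2:1\le k\le n,\ k\ne S\}$. For $1<S<n$ this set has a gap of length 1. □

**When divisibility suffices.** The last example has a hole deep inside $Z$, because two cells of one item each cannot share a rank. We exclude such cases. Call a design *regular* if some mixed rate has no singleton cell, and no cell of rate 0 or 1 is a singleton.

For $1<j<J$, let $q_j$ be the least common denominator of $r_{j-1},r_j,r_{j+1}$. Define

$$H=\sum_{j=2}^{J-1}q_j(r_{j+1}-r_{j-1})+K(s+1).$$

**Theorem 2 (exact attainment).** There is an absolute constant $C$ with the following property. Take a regular design in which some cell has at least $CH$ items. Let $S\in\eta\mathbb Z$, and suppose that

$$S_{\min}+CH\le S\le S_{\max}-CH,\qquad L(S)+CH\le T\le U(S)-CH.$$

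Then

$$T\in\mathcal T_\eta(S)\iff T-L(S)\in\eta g\mathbb Z.$$

*Proof sketch.* Write the target as the image of a real vector of cell rank sums, chosen on a face of dimension at most two of a slightly shrunken polytope. Round that vector without changing $(S,T)$. The face supplies a nearby ranking in which all but four cells are contiguous. The shrinking ensures that every block of this ranking must move towards one long run of the largest cell. A sweep from each end then corrects the blocks in turn, and the long run takes the positions left over. The complete proof is in Appendix A.

**The conditions in terms of stratum size.** Suppose that every stratum has at most $m$ items, where $m\ge2$. Then $q_j\le m^3$, the differences in $H$ sum to at most 2, and $K\le m(m-1)+2\le m^2$. A positive cell with fewer than 8 items has rate $a/q$ with $a\le7$ and $q\le m$. Negative cells are symmetric, so $s\le14m$. If every stratum has exactly $m$ items, then $q_j\le m$, $K\le2m$ and $s\le14$. Some cell has at least $n/K$ items, which gives the last column below.

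| stratum sizes | bound on $H$ | a large enough cell exists once |
|---|---|---|
| at most $m$ | $17m^3$ | $n\ge17Cm^5$ |
| exactly $m$ | $32m$ | $n\ge64Cm^2$ |

Regularity holds if no stratum has size one and at least $2m$ strata are mixed. Indeed, a mixed rate with a singleton cell belongs to only one stratum, and equals $1/q$ or $1-1/q$ with $2\le q\le m$.

The margin is polynomial in $m$ even though the step $g$ can be as small as $1/\mathrm{lcm}(1,\dots,m)$.

**Corollary 1 (the value 0.5).** Let the design and $S$ be as in Theorem 2, and let 0.5 lie at least $CH/(n_+n_-)$ inside both sharp bounds on ν. Then some score, possibly with ties, has exactly the reported AUC and $\nu=0.5$. For integer $S$, a strict ranking does so if and only if $(T_{\max}-T_{\min})/g$ is even.

*Proof.* Reversing a ranking replaces ν by $1-\nu$, so $\nu=0.5$ means $T=T_{\min}+(T_{\max}-T_{\min})/2$. Now use $T_{\max}-T_{\min}\in g\mathbb Z$ and Theorem 2. □

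**The margins.** Both bounds in the table have the right order.

**Proposition 1 (optimal order).** For each odd $m\ge5$ there are regular designs with strata of at most $m$ items, and admissible pairs $(S,T)$ that are not attained, such that

$$T-L(S)=(\eta/4+o(1))\,m^3\qquad(m\to\infty).$$

For each $m$, all cell sizes and the distances $S-S_{\min}$, $S_{\max}-S$ and $U(S)-T$ can be made arbitrarily large. The same holds for strata of exactly $m$ items, with $m$ in place of $m^3$.

*Proof.* Take three rates with $r_2-r_1=ug$ and $r_3-r_2=vg$, where $u,v\ge2$ are coprime. By (3), $(T-T_{\min})/(\eta g)$ is always a non-negative integer combination of $u$ and $v$. By Sylvester's theorem, $uv-u-v$ is not such a combination (Ramírez Alfonsín, 2005). So $T=T_{\min}+\eta g(uv-u-v)$ is never attained.

Since $r_2$ is mixed, $Z$ has a horizontal bottom edge, on which $L=T_{\min}$. Let $S$ be an integer nearest its midpoint. Taking $t$ copies of every stratum dilates $Z$ by $t^2$, up to translation, by (2). The three stated distances therefore tend to infinity with $t$.

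Write $m=2k+1$. For equal sizes use the rates $0,k/m,1$, for which $g=1/m$, $u=k$ and $v=k+1$. For unequal sizes use the rates $\frac1{2k},\frac k{2k+1},\frac{2k-2}{2k-1}$. Their gaps are $ug$ and $vg$ with

$$g=\frac1{2k(4k^2-1)},\qquad u=(2k-1)(2k^2-2k-1),\qquad v=2k(2k^2-k-2).$$

The odd number $2k-1$ is coprime to $2k$ and to $k(2k-1)-2$. The number $2k(k-1)-1$ is coprime to $2k$ and to $k-1$, which is the difference of the two quadratic factors. Hence $\gcd(u,v)=1$. In the two cases, $g(uv-u-v)$ is asymptotic to $m/4$ and to $m^3/4$. □

**The whole set.** When all cells are large, the obstruction in Proposition 1 accounts for every hole away from the breakpoints of the bounds. Let $\mathcal N(\theta)$ be the set of non-negative integer combinations of the numbers $|\xi_i-\xi_j|$, where $\xi=w-\theta y$.

**Theorem 3 (closed form).** Suppose that the strata have at most $m$ items, that some stratum is mixed, and that every cell has at least $M=8\lceil34Cm^7\rceil$ items. Let $S\in\eta\mathbb Z\cap[S_{\min},S_{\max}]$ be at distance at least $M$ from the first coordinate of every vertex of $Z$. If $\theta_-$ and $\theta_+$ are the slopes of $L$ and $U$ at $S$, then

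$$\mathcal T_\eta(S)=\big(L(S)+\eta\,\mathcal N(\theta_-)\big)\cap\big(U(S)-\eta\,\mathcal N(\theta_+)\big).$$

The proof is in Appendix A. The polygon has $O(K^2)=O(m^4)$ vertices, so the number of excluded values of $S$ is bounded in terms of $m$ alone.

**Computation.** In the range of Theorem 2, membership is a single divisibility test. Unless P = NP, no polynomial-time test covers the margins as well.

**Theorem 4 (hardness).** Fix η and a rational $A_0\in(0,1)$. Given a list of items with their labels and strata, and a rational $\nu_0$, it is NP-complete to decide whether some ranking has $A_{\rm pooled}=A_0$ and $\nu=\nu_0$. This remains true for regular designs with a cell of at least $CH$ items.

The proof is in Appendix A. Its stratum sizes grow polynomially with the instance.

## 5 CONSEQUENCES FOR THE AUDITED DESIGNS

Theorem 1 applies to the two audits of Anonymous (2026), from which we take the counts and bounds. Each printed figure is read as a standard AUC. The published bounds are rounded outward and cover a rounding band of width 0.001. Since $L$ and $U$ are 1-Lipschitz, moving each bound inward by 0.002 gives an interval that lies inside the sharp bounds at every exact AUC in the band.

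| release | $n_+$, $n_-$ | printed AUC | published bounds | inner interval | $1/(n_+n_-)$ |
|---|---|---|---|---|---|
| ProcessBench MATH | 3,772; 2,733 | 0.765 | [0.434, 0.901] | [0.436, 0.899] | $<10^{-7}$ |
| PRM800K, first step | 433,067; 382,565 | 0.617 | [0.294, 0.838] | [0.296, 0.836] | $<10^{-11}$ |

Every value in an inner interval, including 0.5, is matched to the accuracy in the last column by a strict ranking that reproduces the printed AUC.

## 6 DISCUSSION AND REPORTING IMPLICATIONS

**What an audit can state.** At any tolerance of at least $1/(n_+n_-)$, an auditor may treat the whole sharp interval as attainable. Under the conditions of Theorem 2, the single extra number $g$, computed from the counts, describes the identified set exactly outside the margins.

**Limitations.** (i) Constants: our proof gives $C=1.2\cdot10^8$, which we have not optimised. The audits above therefore rest on Theorem 1 alone. (ii) Hypotheses: regularity cannot simply be dropped, but we do not know how far the large-cell condition or the margin on $S$ can be weakened. (iii) Scope: the results concern ν and add no bounds on the within-stratum AUC.

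## 7 CONCLUSION

The values of ν compatible with a reported AUC are closely spaced in every design. In regular designs with a large cell they fill an arithmetic progression, apart from margins whose worst-case order in the stratum size is $m^3$. Inside those margins, exact membership is NP-complete when stratum sizes are unrestricted.

## A PROOFS

**Cell sums.** Let cell $c$ have $N_c$ items, and let $v_c\in\mathbb R^2$ be its (label, rate) pair. Write $x_c(R)$ for its rank sum under $R$. With $\Phi(x)=\sum_cx_cv_c$, we have $(S,T)=\Phi(x(R))$. By (2), the image of Π in $\mathbb R^K$ is

$$P=\Big\{x^0+\sum_{c<c'}t_{cc'}(e_c-e_{c'}):\ |t_{cc'}|\le\tfrac12N_cN_{c'}\Big\},\qquad x^0_c=\tfrac{n+1}2N_c,\tag{4}$$

and $Z=\Phi(P)$. Rankings are listed from the bottom up. A *run* is a maximal stretch of consecutive items from one cell.

**Lemma 1 (rounding).** For a regular design there are numbers $\rho_c\ge0$ with $\sum_c\rho_c\le16H$ and the following property. If $x\in P$ and $\Phi(x)$ is admissible, then some $x'\in\eta\mathbb Z^K$ satisfies

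$$\textstyle\sum_cx'_c=\sum_cx_c,\qquad\Phi(x')=\Phi(x),\qquad|x'_c-x_c|\le\rho_c\ \text{ for all }c,$$

and has its coordinates at singleton cells pairwise at least 2 apart.

*Proof.* The differences $v_c-v_{c'}$ generate the group $\mathbb Z\times g\mathbb Z$, because a mixed rate contributes $(1,0)$. Start from the cell sums of a strict ranking with $T=T_{\min}$, and add integer multiples of the vectors $\eta(e_c-e_{c'})$. This gives some $x''\in\eta\mathbb Z^K$ with the same coordinate sum and the same image as $x$.

The map $x\mapsto(\sum_cx_c,\Phi(x))$ has rank 3. We exhibit an integer basis of its real kernel, indexing cells by label and rate. Fix a mixed rate $r_*$ without a singleton cell. For every other mixed rate $r$, and for $1<j<J$, put

$$\mathbf u_r=e_{1,r}-e_{0,r}-e_{1,r_*}+e_{0,r_*},$$

$$\mathbf k_j=q_j(r_{j+1}-r_j)(e_{0,r_{j-1}}-e_{0,r_j})+q_j(r_j-r_{j-1})(e_{1,r_{j+1}}-e_{1,r_j}).$$

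All the cells named exist, and these are $K-3$ integer vectors in the kernel. Summing coordinates within each rate annihilates the $\mathbf u_r$ and sends the $\mathbf k_j$ to vectors in echelon form. The $\mathbf u_r$ are independent, so together the vectors form a basis.

Expand $x-x''$ in this basis and round each coefficient to a nearest integer. Then go through the mixed rates $r\ne r_*$, adding to the coefficient of $\mathbf u_r$ an integer $t\in[0,8s]$. Choose $t$ so that the singleton cells of rate $r$ end at least 2 away from each other and from those treated earlier. Each earlier singleton forbids at most 8 values of $t$, and the two cells of rate $r$ forbid at most 2 between them, so a choice exists. By regularity every singleton cell is treated, and it is not moved afterwards.

Let $x'$ be $x''$ plus the resulting integer combination. With absolute values taken coordinatewise, $|x'-x|$ is at most

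$$\rho=\tfrac12\sum_j|\mathbf k_j|+(8s+1)\sum_r|\mathbf u_r|.$$

The coordinates of ρ sum to at most $\sum_jq_j(r_{j+1}-r_{j-1})+2K(8s+1)\le16H$. □

**Lemma 2 (three cells).** Let a set of items be divided into at most three cells, one of them called $G$, and let $x$ lie in the corresponding polytope (4). There is a strict ranking with at most 11 runs whose cell sums are each within 3 of $x$. In it, at most two other items lie between the lowest and highest items of $G$.

*Proof.* Call the other cells $X$ and $Y$, with sizes $a,a'\ge0$, and let $\ell=|G|$. By (4),

$$x_X=\tbinom{a+1}2+\sigma+\alpha,\qquad x_Y=\tbinom{a'+1}2+aa'-\sigma+\alpha'$$

for some $\sigma\in[0,aa']$, $\alpha\in[0,a\ell]$ and $\alpha'\in[0,a'\ell]$. Choose *heights* $0\le h_1\le\dots\le h_{a+a'}\le\ell$ with sum $\alpha+\alpha'$, at most one of them strictly between 0 and ℓ. A height will be the number of items of $G$ below a given item.

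Start from the word $X^aY^{a'}$. Move the letters $X$, last first, one step at a time past all the letters $Y$. The word after $k$ steps has at most five runs, and has $k$ pairs in which an $X$ follows a $Y$. Give its $i$th letter the height $h_i$, and let $\varphi(k)$ be $k$ plus the total height of the letters $X$. Then

$$\varphi(0)\le\alpha\le\sigma+\alpha\le aa'+\alpha\le\varphi(aa').$$

If $aa'=0$, use $k=0$. Otherwise choose $k$ with $\varphi(k)\le\sigma+\alpha\le\varphi(k+1)$. The next step would exchange an $X$ in some place $i$ with a $Y$ in place $i+1$, raising φ by $1+h_{i+1}-h_i$. Instead of taking it, transfer an amount of height between 0 and $h_{i+1}-h_i$ from that $Y$ to that $X$. Choose the amount so that $k$ plus the total height of the letters $X$ is within 1 of $\sigma+\alpha$.

If the amount is positive then $h_i<h_{i+1}$, so all letters before place $i$ have height 0 and all letters after place $i+1$ have height ℓ. In every case, at most one $X$ and one $Y$ have heights strictly between 0 and ℓ.

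Round the heights to nearest integers and insert the letters into $G$ accordingly, keeping the word's order among equal heights. Only the letters in places $i$ and $i+1$ can change order, so the letters form word $k$ or word $k+1$. The errors for $X$ and $Y$ are each at most $1+\frac12+1$. They cancel apart from the rounding, so the error for $G$ is at most 1. Finally, $G$ has at most three runs, and inserting each adds at most two runs to the word's five. □

**Lemma 3 (sweep).** Divide the items in positions $1,\dots,n_0$ into consecutive blocks. Suppose that each block has size 1 or at least 8, and that at most $s'$ have size 1. Give block $j$ a displacement $d_j\in\eta\mathbb Z$ with $d_j\ge8(s'+1)$, and let its *target* be the sum of its positions plus $d_j$. Suppose that the targets of singleton blocks are pairwise at least 2 apart.

Then, given at least $\sum_jd_j+1$ further items, there is a ranking of all the items in which every block's rank sum equals its target. It is strict if $\eta=1$.

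*Proof.* We assign distinct integer positions and *link* some disjoint pairs $(p,p+1)$, whose occupants will be tied. The *value* of a position is the resulting midrank. It is $p+\frac12$ for both members of a link $(p,p+1)$, and is the position itself otherwise.

For each singleton block with target $t$, reserve position $\lfloor t\rfloor$, and link it to the next position if $t$ is not an integer. The separation of the targets prevents conflicts. Throughout the construction, the lower member of every link is occupied or reserved.

Treat the blocks from the bottom up. A singleton takes its reserved position. Now consider a block of size $N\ge8$ with displacement $d$, whose original top position is $o$. At this point $o-N$ positions are occupied. Let $p_1<\dots<p_N$ be the lowest unoccupied positions, and let $h$ be the number of occupied positions above $p_N$. Then

$$p_N=o-h,\qquad p_i\le o-(N-i)-h.$$

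Positions reserved for later blocks exceed $o$. So no $p_i$ is reserved, and the value of $p_i$ is at most $p_i$.

Give $p_1,\dots,p_{N-2}$ to $N-2$ items of the block. The other two items need a total value $V$ with

$$V\ge(2o-1)+d+(N-2)h=2p_N-1+d+Nh.$$

The number of pairs $p_N<p<p'$ with $p+p'=\lfloor V\rfloor$ is therefore at least

$$\tfrac12(d+Nh)-2>4(h+s').$$

Call a position above $p_N$ *bad* if it is occupied, reserved or linked. At most $h+s'$ such positions are occupied or reserved. Any other bad position is the upper member of a link whose lower member is one of these, since $p_N$ is neither occupied nor reserved. Thus at most $2(h+s')$ positions are bad.

A bad position belongs to $\{p,p',p'+1\}$ for at most two of the pairs. So for some pair none of these three positions is bad. Give $p$ and $p'$ to the last two items, and link $(p',p'+1)$ if $V$ is not an integer. The block now meets its target. Later links avoid occupied positions and so do not disturb it. If $\eta=1$, no link is ever made.

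At the end, the lower member of every link is occupied. The sum of the occupied positions is therefore at most the sum of their values, which is $\binom{n_0+1}2+\sum_jd_j$. Hence no occupied position exceeds $n_0+\sum_jd_j$, and no linked position exceeds this by more than 1. The further items fill the remaining positions. □

**Theorem 2, in full.** Necessity was shown in Section 3. Let $z=(S,T)$ be admissible and satisfy the stated inequalities. Let $G$ be a largest cell, indexed last, and put $\ell=N_G$. With ρ from Lemma 1, set

$$s'=7s+420,\qquad d_0=8(s'+1),\qquad b_c=\rho_c+3+168d_0\quad(c\ne G),\qquad\beta=\sum_{c\ne G}b_c.$$

Then $\beta\le16H+K\big(3+1344(7s+421)\big)\le6\cdot10^5H$. Take $C=1.2\cdot10^8$, so that $\ell\ge CH\ge200\beta$.

*Step 1: a point on a small face.* Define $P^-$ as in (4), but lower the bound on each $|t_{cG}|$ by $b_c$. All bounds remain positive. We have $P=P^-+\mathcal B$, where

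$$\mathcal B=\sum_{c\ne G}[-b_c,b_c](e_c-e_G),\qquad\Phi(\mathcal B)\subseteq[-\beta,\beta]^2.$$

Since $L$ and $U$ are 1-Lipschitz and $CH\ge2\beta$,

$$z+\Phi(\mathcal B)\subseteq Z=\Phi(P^-)+\Phi(\mathcal B).$$

Comparing support functions gives $z\in\Phi(P^-)$.

Let $x$ be a vertex of $P^-\cap\Phi^{-1}(z)$. Only two equations are imposed, so $x$ lies in a face of $P^-$ of dimension at most two. Choose a linear functional maximised exactly on that face. Group the cells into *parts* on which its coefficient is constant, and order the parts by increasing coefficient.

On the face, $t_{cc'}$ is at its lower bound when $c$ is in an earlier part than $c'$, at its upper bound when $c$ is in a later part, and free within a part. The face therefore has dimension $\sum(|\text{part}|-1)\le2$. So every part has at most three cells, and at most four cells share a part with another cell.

*Step 2: a nearby ranking.* Put $\mu_c=x_c/N_c$. One of the three open thirds of $(\mu_G-\ell/4,\mu_G+\ell/4)$ contains no $\mu_c$ with $c\ne G$ in the part of $G$. Call that third $I$.

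For $c\ne G$, set $\epsilon_c=1$ if $c$ is in an earlier part than $G$, or is in the same part with $\mu_c\le\inf I$. Otherwise set $\epsilon_c=-1$. Define

$$\tilde x=x-\sum_{c\ne G}\epsilon_cb_c(e_c-e_G).$$

This restores every coefficient between different parts to its extreme value in (4). It keeps the other coefficients within the bounds of (4). Thus, if the parts occupy consecutive windows of positions in order, $\tilde x$ restricts on each part to a point of that part's own polytope, translated to its window.

Apply Lemma 2 in each window, with $G$ as the distinguished cell of its own part. This gives a strict ranking $W$ with $|x_c(W)-\tilde x_c|\le3$ for all $c$.

The mean position of $G$ in $W$ is within $(\beta+3)/\ell\le1$ of $\mu_G$, and $G$ is interrupted by at most two items. Hence all but at most two positions in $I$ belong to $G$. It follows that $I$ contains a stretch Γ of at least $\ell/18-1\ge10\beta$ consecutive items of $G$.

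Every cell with $\epsilon_c=1$ has an item below Γ. This is clear for cells in earlier parts. For a cell in the part of $G$, its mean position in $W$ is at most $(x_c-b_c+3)/N_c\le\mu_c\le\inf I$. Symmetrically, every cell with $\epsilon_c=-1$ has an item above Γ.

Let $x'$ be the rounding of $x$ from Lemma 1. For $c\ne G$, the number $x'_c-x_c(W)$ is within $\rho_c+3$ of $\epsilon_cb_c$. Therefore

$$168d_0\le\epsilon_c\big(x'_c-x_c(W)\big)\le2b_c-168d_0.\tag{5}$$

*Step 3: blocks and targets.* Cut the portions of $W$ below and above Γ into runs, and split every run shorter than 8 into single items. Call the pieces blocks. A cell gives at most 12 runs, hence at most 84 blocks. Apart from $G$ and at most four other cells, each cell is a single run. So there are at most $7s+5\cdot84=s'$ singleton blocks.

We give each block a displacement towards Γ. Its target is its rank sum in $W$ plus the displacement if it lies below Γ, and minus the displacement if it lies above.

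For each $c\ne G$ choose a *leading* block, below Γ if $\epsilon_c=1$ and above Γ otherwise. Give every non-leading block, including the blocks of $G$, an integer displacement in $[d_0,2d_0]$. Give the leading block of $c$ the displacement that makes the targets of $c$ sum to $x'_c$.

The other blocks of $c$ have total displacement at most $166d_0$. By (5), the leading displacement therefore lies in $\eta\mathbb Z\cap[d_0,2b_c]$. All displacements together sum to at most $\sum_{c\ne G}3b_c+168d_0\le4\beta$.

The free choices can be made so that the singleton targets are pairwise at least 2 apart. The targets of singleton cells are coordinates of $x'$, and are already separated. Make the remaining choices one at a time, cell by cell. A choice fixes one target. If it is the last choice in a cell other than $G$, it also fixes the leading target, and these two targets have a constant sum. Each singleton target fixed earlier forbids at most 8 values of the choice, and a conflict between the two new targets forbids at most 2. There are $d_0+1>8s'+2$ values available, so one is allowed.

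*Step 4: exact sums.* Split Γ into two halves, each with at least $4\beta+1$ items. Apply Lemma 3 to the blocks below Γ, with the lower half as the further items. Apply its mirror image to the blocks above Γ and the upper half.

Concatenating the results gives a ranking $R$, strict if $\eta=1$, with $x_c(R)=x'_c$ for all $c\ne G$. Both vectors sum to $n(n+1)/2$, so they also agree at $G$. Hence $\Phi(x(R))=\Phi(x')=z$. □

**Theorem 3, proof.** Put $\xi=w-\theta_-y$. The minimum of $\xi^\top R$ over Π is $L(S)-\theta_-S$. So (3) gives $T-L(S)\in\eta\mathcal N(\theta_-)$ for every attained $T$. Applying (3) to $\theta_+y-w$ gives the condition at the upper end.

Conversely, let $T$ belong to the right-hand side. It lies in $[L(S),U(S)]$, and it is admissible because $\theta_-\in g\mathbb Z$. The design is regular and $M\ge CH$, so Theorem 2 applies unless $T$ is within $CH$ of an end. By reversal of rankings, we may assume $T-L(S)<CH$.

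Group the items into *levels* of equal ξ, and order the levels by decreasing ξ. A level is one cell, or one positive and one negative cell. The gap $\gamma_k$ between levels $k$ and $k+1$ is a non-zero signed sum of at most four rates, so $\gamma_k\ge m^{-4}$. Write

$$T-L(S)=\sum_kf_k\gamma_k,\qquad f_k\in\eta\mathbb Z_{\ge0}.$$

With $F=M/8$, we have $\sum_k\lceil f_k\rceil\le2CHm^4\le F$.

Rankings that respect the order of the levels lie on the lower edge of $Z$ with slope $\theta_-$. That edge spans an interval $[S_0,S_0+E]$, where $E=\sum aa'$ over the levels with $a>0$ positives and $a'>0$ negatives. By hypothesis, $M\le S-S_0\le E-M$.

Suppose that $S-S_0\le E/2$. Begin every two-cell level with $F$ positives and end it with $F$ negatives. For each $k$, move the top item of level $k$ past the first $\lfloor f_k\rfloor$ items of level $k+1$, and tie it with the next item if $f_k$ is not an integer. These moves are disjoint. They raise $\xi^\top R$ by $T-L(S)$, and they change $y^\top R$ by some $\delta\in\eta\mathbb Z$ with $|\delta|\le F$.

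Rearranging the middle items of the two-cell levels changes neither $\xi^\top R$ nor δ. By adjacent exchanges, and one tie if needed, it makes $y^\top R-S_0-\delta$ equal to any multiple of η from 0 to $\sum(a-F)(a'-F)$. This sum is at least $3E/4$, because $a,a'\ge8F$. The required value $S-S_0-\delta$ lies in $[0,E/2+F]\subseteq[0,3E/4]$. So we can arrange $y^\top R=S$, and then $w^\top R=T$.

If $S-S_0>E/2$, begin the two-cell levels with negatives, end them with positives, and count down from $S_0+E$ in the same way. □

**Theorem 4, proof.** A ranking is a certificate, so the problem is in NP. We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979). It asks, given triples $F_1,\dots,F_N\subseteq\{1,\dots,k\}$, whether some of them partition $\{1,\dots,k\}$.

Let $\pi_1,\dots,\pi_k$ be the first $k$ primes, and put

$$u_j=\sum_{i\in F_j}\frac1{\pi_i},\qquad\tau=\sum_{i=1}^k\frac1{\pi_i},\qquad\varepsilon=\frac1{4k(N+1)}.$$

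Note that $0<u_j\le\tau<k$. For each $j$ create a pair of strata with rates $2jk\varepsilon$ and $(2jk+u_j)\varepsilon$. Let the size of each be the denominator of its rate. This is at most $\pi_k^3/\varepsilon$, which is polynomial in the input.

Add $Q$ strata with one positive and one negative each. Their rate is $\frac12=2(N+1)k\varepsilon$. Choose $Q$ so that

$$A_0n_+\in\mathbb Z,\qquad Q^2\ge\max(A_0,1-A_0)\,n_+n_-,\qquad Q\ge17Cm^3,$$

where $m$ is the largest stratum size. A polynomially bounded $Q$ suffices. The design is regular and has a cell of at least $CH$ items. Let $\nu_0$ correspond, through (1), to $T=T_{\min}+\eta\tau\varepsilon$.

Suppose that this $T$ is attained. Two distinct rates differ by more than $k\varepsilon$ unless they form one of the $N$ pairs. So only those pairs contribute to (3) with $\xi=w$, and $\sum_jf_ju_j=\tau$ for some non-negative integers $f_j$. Putting $a_i=\sum_{j:\,i\in F_j}f_j$, we get

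$$\sum_i\frac{a_i-1}{\pi_i}=0.$$

Clearing denominators shows that $\pi_i$ divides $a_i-1$. As $a_i\ge0$, every term is non-negative, so every $a_i$ equals 1. The triples with $f_j=1$ form an exact cover.

Conversely, take an exact cover and start from a strict ranking with non-increasing rates. For each triple in the cover, take the two adjacent items at the boundary between its two strata. Exchange them if $\eta=1$, and tie them if $\eta=\frac12$. This gives the required $T$.

The items of rate $\frac12$ form one contiguous block. Rearranging it leaves $T$ fixed, and gives its positive–negative pairs any total concordance in $\eta\mathbb Z\cap[0,Q^2]$. The remaining pairs contribute a fixed multiple of η in $[0,n_+n_--Q^2]$. Since $n_+n_--Q^2\le A_0n_+n_-\le Q^2$, the total can be made exactly $A_0n_+n_-$. □
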